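# Noise Is Enough: Sharp Expressivity Bounds for Normalized Time Series Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Input scaling affects how far a time series Transformer can separate two nearby series. Ennadir et al. (2026) bound this effect for a one-layer model. Their bound is linear in the sequence length $n$ and in the product of the query and key norms, and the sharper Lipschitz estimates in the literature retain that product. We show that it can be removed whenever the series contains additive Gaussian noise. For an arbitrary underlying signal, arbitrary query and key weights, and a perturbation of every token chosen after seeing the noise, attention contributes a factor of order at most $\rho^{3/2}(\log n)^{1/4}$. Here $\rho$ is the diameter of the series divided by the noise level, and the constant is absolute. A matching lower bound shows that this rate is optimal. For Gaussian autoregressive series of fixed dimension the factor is $O(\log n)$. The bound covers per-channel and global versions of Standard and Min-Max scaling. We also extend it, with a dimension-dependent constant, to standardization whose statistics are recomputed on each input.

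## 1 Introduction

Transformers (Vaswani et al., 2017) are widely used to forecast and classify time series, and their inputs are almost always rescaled first. Ennadir et al. (2026) study this step through the probability that two $\epsilon$-close series receive representations more than $\sigma$ apart. If channel $c$ is divided by $v_c$, their main theorem bounds this probability by a multiple of

$$\frac{\epsilon}{\sigma}\Big(\sum_c v_c^{-2}\Big)^{1/2}(1+na),\qquad a=\max_h\frac{\|W^{Q,h}\|\,\|W^{K,h}\|}{\sqrt{d/H}},\tag{1}$$

where $d$ is the token dimension and $H$ the number of heads. The omitted multiple depends on the remaining parts of the architecture. The proof imports a Lipschitz estimate for bounded tokens and keeps the scaling statistics fixed.

The bound (1) deteriorates for long series and for sharp attention. Sharpness is an obstacle for every Lipschitz argument, because attention approaches a discontinuous map as $a\to\infty$. However, the quantity to be bounded is a probability, and a Lipschitz argument makes no use of the data distribution. We use one property of that distribution, the presence of measurement noise, and make three contributions:

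- We replace $na$ in (1) by $\rho^{3/2}(\log n)^{1/4}$, with no condition on the query and key weights and no boundedness assumption (Theorem 1).
- We obtain the same rate in fixed dimension when the mean and variance are recomputed on both the original and the perturbed series (Theorem 2).
- We prove that Theorem 1 is optimal up to an absolute constant (Theorem 3). In particular, the noise assumption cannot be dropped.

## 2 Related Work

Dot-product attention is not globally Lipschitz (H. Kim et al., 2021). For tokens of norm at most $B$, Castin et al. (2024) obtain the order $\sqrt n(1+aB^2)$ in the Frobenius norm. They also bound the limiting Jacobian by order $\sqrt n$ when a fixed generic input is scaled to infinity. That pointwise limit does not control a neighborhood of fixed radius. In the token-wise norm, which Edelman et al. (2022) also use, Emadi (2026, Corollary 4.2) obtains the order $1+aB^2$. Thus the removal of $n$ from (1) is already known for bounded tokens. The new point here is the removal of $a$.

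Haris et al. (2026) study the noise stability of Transformers under random perturbations. Randomized smoothing (Cohen et al., 2019) gives guarantees for a model aggregated over noise. We leave the model unchanged and let the perturbation depend on the realized noise. Our data model is that of smoothed analysis (Spielman and Teng, 2004).

The closest geometric result is due to Huiberts, Lee and Zhang (2023, Theorem 4). They show that $n$ points of the unit disk, perturbed by Gaussian noise of level $\tau$, have $O(\sqrt{\log n}+\tau^{-1/2}\log^{1/4}n)$ convex hull edges in expectation. Our Lemma 2 adapts their trade-off between long and short edges to softmax attention in any dimension. Our lower bound borrows the perturbed circle of Devillers et al. (2016).

Several other tools are also borrowed. The rotation of a pair of Gaussians, and the comparison of a polynomial with its derivative, come from Kane (2011, 2014). Lemma 1 is standard anti-concentration of Gaussian maxima (Nazarov, 2003; Chernozhukov et al., 2015). We use the classical Gumbel-max representation of softmax (see Yellott, 1977). Lemma 3 is a tilting argument in the spirit of Diaconis and Freedman (1988).

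## 3 Preliminaries

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The letter $C$ denotes an absolute constant that may change between occurrences.

**Time Series Modeling.** A series $X\in\mathbb R^{n\times d}$ has tokens $x_1,\dots,x_n\in\mathbb R^d$, with $n\ge3$ and $d\ge2$. Set

$$\|X\|_{\rm tok}=\max_j|x_j|,\qquad \operatorname{diam}X=\max_{j,k}|x_j-x_k|.$$

Since $\|X\|_{\rm tok}\le\|X\|\le\|X\|_F$, the token-wise norm gives the largest neighborhoods of these three norms.

**Time Series Preprocessing.** The normalized tokens are

$$z_j=M(x_j-\mu),\qquad M=\operatorname{diag}(1/v_1,\dots,1/v_d),\qquad v_{\min}=\min_c v_c>0.$$

Standard scaling uses means and standard deviations for $\mu_c$ and $v_c$, and Min-Max scaling uses minima and ranges. The statistics are either per-channel, called instance-based by Ennadir et al. (2026), or global, meaning shared by all channels.

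We call the statistics *fixed* if they do not depend on the input. We call Standard scaling *recomputed* if it uses the empirical means and standard deviations of the current input, as in T. Kim et al. (2022). In that case inputs with a zero scale are excluded from the domain.

**Transformer-Based Models.** Let $A_h=W^{Q,h}(W^{K,h})^\top/\sqrt{d/H}$ and $V_h=(W^{V,h}W^{O,h})^\top$, where $W^{O,h}$ is the block of $W^O$ belonging to head $h$. A one-layer model computes

$$y_i=z_i+\sum_{h=1}^H V_h\sum_{j=1}^n\frac{e^{z_i^\top A_hz_j}}{\sum_k e^{z_i^\top A_hz_k}}\,z_j,\qquad f(X)=\sum_i w_i\,\psi(y_i).\tag{2}$$

Here $w$ is a fixed probability vector, which covers mean pooling and last-token pooling. The map $\psi$ is $L_\psi$-Lipschitz, and we put $L_V=\sum_h\|V_h\|$.

In the architecture of Ennadir et al. (2025, 2026), $\psi=\mathrm{LN}\circ(\mathrm{Id}+\mathrm{FFN})\circ\mathrm{LN}$, with the centering layer $\mathrm{LN}(y)=\frac d{d-1}(I-\mathbf 1\mathbf 1^\top/d)y$ of Qi et al. (2023). There one can take $L_\psi=(\frac d{d-1})^2(1+\|W_{FFN}\|)$.

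## 4 Expressivity of a Time Series Transformer under Noise

We first recall the notion of expressivity and fix the data model. We then state the upper bounds.

### 4.1 Expressivity and Noisy Series

For a norm $\|\cdot\|_*$ on series and a threshold $\sigma>0$, let

$$\mathcal E_\epsilon[f]=\mathbb P_X\big[\exists\tilde X:\ \|\tilde X-X\|_*\le\epsilon,\ |f(\tilde X)-f(X)|>\sigma\big].$$

The existential quantifier makes an upper bound valid for every rule that selects the neighbor $\tilde X$.

**Definition 1** (Ennadir et al., 2025, 2026). The model $f$ is $(\epsilon,\sigma,\gamma)$-*expressive* when $\mathcal E_\epsilon[f]\le\gamma$.

**Problem Setup.** We consider the model (2) on the following class of distributions.

**Definition 2.** A random series $X$ is $(\tau,\rho)$-*noisy*, for $\tau>0$, if

$$X=S+\tau G\qquad\text{and}\qquad \mathbb E(\operatorname{diam}X)^2\le\tau^2\rho^2,$$

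where $G$ has independent standard Gaussian entries and the signal $S$ is independent of $G$.

The signal may be non-stationary, non-Gaussian and arbitrarily dependent across time. The noise alone forces $\rho\ge\sqrt{d+\log n}/C$.

### 4.2 On the Effect of Normalization and Noise

Write

$$\Lambda=\rho^{3/2}(\log n)^{1/4}.$$

**Theorem 1.** *Let $f$ be a model (2) with fixed statistics and arbitrary query and key weights. If $X$ is $(\tau,\rho)$-noisy, then for every $\epsilon>0$,*

$$\mathbb E\sup_{\|\tilde X-X\|_{\rm tok}\le\epsilon}|f(\tilde X)-f(X)|\le\frac{\epsilon L_\psi}{v_{\min}}\,(1+CL_V\Lambda).$$

*Consequently $f$ is $(\epsilon,\sigma,\gamma)$-expressive in the token-wise, operator and Frobenius norms, with*

$$\gamma=\frac{\epsilon L_\psi}{\sigma v_{\min}}\,(1+CL_V\Lambda).$$

For per-channel scaling, $v_{\min}$ is the smallest standard deviation or the smallest range. For global scaling, it is the common standard deviation or range. The table compares the bounds, omitting the value, output and feed-forward factors.

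| Bound | Assumption on the data | Scaling factor | Attention factor |
|---|---|---|---|
| Ennadir et al. (2026) | bounded normalized tokens | $(\sum_c v_c^{-2})^{1/2}$ | $1+na$ |
| From Emadi (2026) | normalized tokens of norm at most $B$ | $1/v_{\min}$ | $1+aB^2$ |
| Theorem 1 | $(\tau,\rho)$-noisy | $1/v_{\min}$ | $\rho^{3/2}(\log n)^{1/4}$ |

For example, let $X$ be a centered Gaussian series whose full covariance is at least $\tau^2I_{nd}$ and whose token covariances are at most $C\tau^2I_d$. Then Definition 2 holds with $\rho=O(\sqrt{d+\log n})$, so

$$\Lambda=O\big((d+\log n)^{3/4}(\log n)^{1/4}\big).$$

For scales $v_c\asymp\tau$, the Lipschitz factor on such data has order $1+a(d+\log n)$. Stationary Gaussian vector autoregressions with nondegenerate innovations are of this type, with constants depending on the process.

Recomputed statistics depend on the noise, so they need a separate argument. Let $\bar s_c$ be the mean of channel $c$ of $S$. We call $S$ *balanced* if no sample carries more than $1/24$ of the energy of its channel:

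$$\tau^2+(s_{jc}-\bar s_c)^2\le\frac1{24}\sum_{k=1}^n\big(\tau^2+(s_{kc}-\bar s_c)^2\big)\qquad\text{for all }j,c.$$

**Theorem 2.** *Let $f$ be a model (2) with recomputed Standard scaling, either per-channel or global, and arbitrary query and key weights. Let $X$ be $(\tau,\rho)$-noisy. For every $v_0>0$, the model is $(\epsilon,\sigma,\gamma)$-expressive in the Frobenius norm, with*

$$\gamma=\frac{2\epsilon L_\psi}{\sigma v_0}\,(1+C^dL_V\Lambda)+\mathbb P\big[S\text{ is not balanced, or }v_{\min}(X)<v_0\big].$$

**Main Takeaways.** On noisy data, sharpening attention cannot increase the sensitivity beyond a level set by the data. That level depends on $\rho$, which is unchanged when the whole series is shifted or rescaled. The normalization enters the bound only through the size of the values and the residual. Lipschitz bounds remain preferable when $aB^2$ is much smaller than $\Lambda$.

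Unequal noise levels $\tau_c$ are covered by applying Theorem 1 to $X\operatorname{diag}(\tau_c)^{-1}$. Then $\rho$ refers to this whitened series, and $1/v_{\min}$ becomes $\max_c(\tau_c/v_c)/\min_c\tau_c$.

Appendices A and B contain the proofs.

## 5 Tightness of the Bound

**Theorem 3.** *There are absolute constants $c_0,C_0,n_0>0$ with the following property. Let $n\ge n_0$, $d\ge4$, $\tau,v>0$ and*

$$C_0\sqrt{d+\log n}\le\rho\le n,\qquad 0<\epsilon\le\tau\rho^{-1/2}(\log n)^{-1/4},\qquad \sigma=\frac{\rho\tau}{4v}.$$

*There exist a $(\tau,\rho)$-noisy series and a one-head model in the architecture of Ennadir et al., with last-token pooling, fixed scales $v_c=v$, $L_V=1$ and $W_{FFN}=0$, such that*

$$\mathcal E_\epsilon[f]\ge c_0\,\frac{\epsilon}{\sigma v}\,\rho^{3/2}(\log n)^{1/4}.$$

*Only one token is perturbed, so this holds in all three norms.*

Thus $\Lambda$ is the optimal factor, up to an absolute constant, among bounds that are uniform in the query and key weights. For even $d$, the channels in the construction have mean zero and equal variances. One can then take $v$ to be the true standard deviation, for both per-channel and global scaling. The proof is in Appendix C.

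## 6 Conclusion

We determined the optimal expressivity bound, uniform in the query and key weights, for a normalized one-layer Transformer on noisy time series. It depends on the diameter-to-noise ratio with exponent $3/2$ and on the logarithm of the length with exponent $1/4$.

**Limitations and Future Work.** We treat one attention layer, as Ennadir et al. (2026) do, and we add the assumption of Gaussian noise. The lower bound concerns fixed statistics, and we do not know whether the factor $C^d$ in Theorem 2 is needed. Deeper models, max pooling and recomputed Min-Max scaling are not covered.

## References

- V. Castin, P. Ablin, G. Peyré. How smooth is attention? ICML, 2024.
- V. Chernozhukov, D. Chetverikov, K. Kato. Comparison and anti-concentration bounds for maxima of Gaussian random vectors. *Probab. Theory Related Fields*, 2015.
- J. Cohen, E. Rosenfeld, Z. Kolter. Certified adversarial robustness via randomized smoothing. ICML, 2019.
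- O. Devillers, M. Glisse, X. Goaoc, R. Thomasse. Smoothed complexity of convex hulls by witnesses and collectors. *J. Comput. Geom.*, 2016.
- P. Diaconis, D. Freedman. Conditional limit theorems for exponential families and finite versions of de Finetti's theorem. *J. Theoret. Probab.*, 1988.
- B. Edelman, S. Goel, S. Kakade, C. Zhang. Inductive biases and variable creation in self-attention mechanisms. ICML, 2022.
- S. M. Emadi. Exact attention sensitivity and the geometry of Transformer stability. arXiv:2602.18849, 2026.
- S. Ennadir et al. Pool me wisely: On the effect of pooling in Transformer-based models. NeurIPS, 2025.
- S. Ennadir, T. Wang, O. Smirnov, S. Asadi, L. Cao. Be wary of your time series preprocessing. arXiv:2602.17568, 2026.
- T. Haris, Z. Zhang, Y. Yoshida. Noise stability of Transformer models. arXiv:2602.08287, 2026.
- S. Huiberts, Y. T. Lee, X. Zhang. Upper and lower bounds on the smoothed complexity of the simplex method. STOC, 2023; arXiv:2211.11860.
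- D. Kane. The Gaussian surface area and noise sensitivity of degree-$d$ polynomial threshold functions. *Comput. Complexity*, 2011.
- D. Kane. The correct exponent for the Gotsman–Linial conjecture. *Comput. Complexity*, 2014.
- H. Kim, G. Papamakarios, A. Mnih. The Lipschitz constant of self-attention. ICML, 2021.
- T. Kim et al. Reversible instance normalization for accurate time-series forecasting against distribution shift. ICLR, 2022.
- F. Nazarov. On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. *Geometric Aspects of Functional Analysis*, 2003.
- X. Qi et al. LipsFormer: Introducing Lipschitz continuity to vision Transformers. ICLR, 2023.
- L. Santaló. *Integral Geometry and Geometric Probability*. Addison-Wesley, 1976.
- D. Spielman, S.-H. Teng. Smoothed analysis of algorithms. *J. ACM*, 2004.
- A. Vaswani et al. Attention is all you need. NeurIPS, 2017.
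- J. Yellott. The relationship between Luce's choice axiom, Thurstone's theory of comparative judgment, and the double exponential distribution. *J. Math. Psych.*, 1977.

# Appendix

Dividing $X$, $\epsilon$ and the statistics by $\tau$, we assume $\tau=1$ throughout. Put $\ell=\sqrt{2\log n}$.

## A Proof of Theorem 1

### A.1 Reduction to a change of winner

Consider tokens $x_0,\dots,x_m$ with $1\le m<n$, where $x_0$ is the query, and a matrix $A$. Let $\Gamma_0,\dots,\Gamma_m$ be independent Gumbel variables with distribution function $\exp(-e^{-y})$, independent of the tokens. Define the scores and the winner by

$$b_j(X)=x_0^\top Ax_j+\Gamma_j,\qquad J(X)=\arg\max_{0\le j\le m}b_j(X).$$

The probability $P_j(X)=\mathbb P_\Gamma[J(X)=j]$ is exactly the softmax weight of token $j$.

Write $J=J(X)$. Call $k$ a *rival* if $b_k(\tilde X)>b_J(\tilde X)$ for some $\tilde X$ with $\|\tilde X-X\|_{\rm tok}\le\epsilon$. Let $F$ be the event that a rival exists. Let $D$ be the maximum of $|x_k-x_J|$ over rivals $k$, with $D=0$ outside $F$.

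For each admissible $\tilde X$, the index $J(\tilde X)$ is almost surely either $J$ or a rival. Therefore

$$\Big|\sum_jP_j(\tilde X)\tilde x_j-\sum_jP_j(X)x_j\Big|=\big|\mathbb E_\Gamma[\tilde x_{J(\tilde X)}-x_J]\big|\le\epsilon+\mathbb E_\Gamma D.$$

The right side does not depend on $\tilde X$.

Apply this to the tokens $x_j-\mu$, with query $i$ and matrix $MA_hM$, and write $D_{i,h}$ for the resulting variable. From (2), for every $X$ and every $(\mu,M)$,

$$\sup_{\|\tilde X-X\|_{\rm tok}\le\epsilon}|f(\tilde X)-f(X)|\le\frac{L_\psi}{v_{\min}}\sum_iw_i\Big(\epsilon+\sum_h\|V_h\|\,(\epsilon+\mathbb E_\Gamma D_{i,h})\Big).\tag{3}$$

**Proposition 1.** *Let $x_j=s_j+g_j$ for $0\le j\le m$, with deterministic $s_j$ and independent standard Gaussian vectors $g_j$. Let $r\ge\max_{j,k}|s_j-s_k|+\sqrt d+\ell$. For every $A$ and every $\epsilon>0$,*

$$\mathbb P[F]\le C\epsilon\sqrt{r\ell},\qquad \mathbb ED\le C\epsilon\,r\sqrt{r\ell}.$$

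*Proof of Theorem 1 from Proposition 1.* Condition on $S$ and take $r=\operatorname{diam}S+\sqrt d+\ell$.

The diameter is a seminorm, and $S-G$ has the same law as $S+G$. Hence both $\operatorname{diam}S$ and $\operatorname{diam}G$ have $L^2$ norm at most $\rho$. The standard estimate $\mathbb E(\operatorname{diam}G)^2\asymp d+\log n$ then gives $\mathbb Er^2\le C\rho^2$. By Jensen's inequality,

$$\mathbb E\,r\sqrt{r\ell}\le C\Lambda.\tag{4}$$

Take expectations in (3) and use $\Lambda\ge1$. This proves the first claim, and Markov's inequality gives the second. ∎

The rest of this appendix proves Proposition 1.

### A.2 Near ties and switches

**Lemma 1.** *Let $Y_j=\alpha_j+\zeta_j$ for $1\le j\le m<n$, with constants $\alpha_j$ and independent standard Gaussians $\zeta_j$.*

1. *The two largest $Y_j$ are within $\delta$ of each other with probability at most $\delta\ell$.*
2. *The density of $\max_jY_j$ is at most $\ell$.*
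3. *If $p=\operatorname{softmax}(\beta Y)$ with $\beta\ge0$, then $\beta\,\mathbb E\sum_jp_j(1-p_j)\le\ell$.*

*Proof.* Any random weights $\pi_j\ge0$ with $\sum_j\pi_j\le1$ satisfy

$$\mathbb E\sum_j\zeta_j\pi_j\le\mathbb E\max(0,\zeta_1,\dots,\zeta_m)\le\ell.\tag{5}$$

Let $Y_j^*=\max_{k\ne j}Y_k$. The standard Gaussian density satisfies $\varphi(t)=\mathbb E[\zeta_j1_{\zeta_j>t}]$.

For part 1, the gap exceeds $\delta$ with probability $\sum_j\mathbb P[Y_j>Y_j^*+\delta]$. Its density at $\delta\ge0$ is therefore $\sum_j\mathbb E[\zeta_j1_{Y_j>Y_j^*+\delta}]$.

For part 2, the density at $t$ is $\sum_j\varphi(t-\alpha_j)\mathbb P[Y_j^*<t]=\sum_j\mathbb E[\zeta_j1_{Y_j>t>Y_j^*}]$.

In both sums the events are disjoint, so (5) applies. For part 3, Gaussian integration by parts gives $\mathbb E[\zeta_jp_j]=\beta\,\mathbb E[p_j(1-p_j)]$, and (5) applies again. ∎

**Lemma 2.** *Let $x_1,\dots,x_m$ and $r$ be as in Proposition 1. Let $q(\theta)=q_0+q_1\cos\theta+q_2\sin\theta$ be deterministic, with $q_1,q_2$ linearly independent. Call $\theta\in[0,2\pi)$ a switch if*

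$$\max_{1\le j\le m}\big(\langle q(\theta),x_j\rangle+\Gamma_j\big)$$

*is attained more than once. The number $N$ of switches satisfies $\mathbb EN\le C\sqrt{r\ell}$.*

*Proof.* Put $\alpha_j(\theta)=\langle q(\theta),x_j\rangle$ and $p(\theta)=\operatorname{softmax}(\alpha(\theta))$.

Almost surely, each difference of two scores is a nonconstant sinusoid plus a constant and has only simple zeros. Also, no three scores ever coincide. At a switch, exactly two indices $j,k$ therefore exchange the lead, at a speed $\kappa=|\alpha_j'-\alpha_k'|>0$.

*Step 1: a counting identity.* Fix the tokens. For every measurable $\chi\ge0$ on the circle,

$$\mathbb E_\Gamma\sum_{\text{switches}}\frac{\chi(\theta)}{\kappa}=\int_0^{2\pi}\chi(\theta)\sum_{j<k}p_j(\theta)p_k(\theta)\,d\theta.\tag{6}$$

To prove this, fix $j<k$ and split the circle into two arcs on which $\alpha_j-\alpha_k$ is strictly monotone. On each arc, substitute

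$$(\Gamma_j,\Gamma_k)=(y-\alpha_j(\theta),\,y-\alpha_k(\theta)).$$

This map is injective and has Jacobian $\kappa$. The tie at $\theta$ is a switch exactly when all other scores are below $y$. The integral over $y$ is thus

$$\int_{\mathbb R}e^{\alpha_j-y}e^{\alpha_k-y}\exp\Big(-e^{-y}\sum_le^{\alpha_l}\Big)dy=p_jp_k.$$

Summing over arcs and pairs proves (6).

*Step 2: two short curves.* In $\mathbb R^{d+1}$, define

$$\hat q=(q,\ell),\qquad \hat x_j=(x_j-s_1,\ \Gamma_j/\ell),\qquad u=\frac{\hat q}{|\hat q|},\qquad \mathbf t=\frac{u'}{|u'|}.$$

The vector $\hat q'=(q',0)$ is nonzero and is not parallel to $\hat q$. So $u'\ne0$ and $\mathbf t$ is smooth. The numbers $\langle\hat q,\hat x_j\rangle$ equal the scores up to a common shift.

The spherical Crofton formula (Santaló, 1976) states that the length of a closed $C^1$ curve on the unit sphere is $\pi$ times the expected number of parameter values at which it meets a uniformly random hyperplane through the origin.

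The curve $u$ is a positive multiple of $\hat q$, a trigonometric polynomial of degree 1. The curve $\mathbf t$ is a positive multiple of $|\hat q|^2\hat q'-\langle\hat q,\hat q'\rangle\hat q$, which has degree at most 3. Almost every hyperplane meets these curves at most 2 and 6 times, respectively. Hence

$$\int_0^{2\pi}|u'|\,d\theta\le2\pi,\qquad\int_0^{2\pi}|\mathbf t'|\,d\theta\le6\pi.$$

*Step 3: long and short switches.* Suppose the lead passes from $j$ to $k$. The function $\langle u,\hat x_k-\hat x_j\rangle$ then crosses zero with derivative $\kappa/|\hat q|$. Define the length of this switch by

$$\lambda=\langle\mathbf t,\hat x_k-\hat x_j\rangle=\frac{\kappa}{|\hat q|\,|u'|}>0.$$

Let $K(\theta)$ be the leader. The periodic function $\langle\mathbf t(\theta),\hat x_{K(\theta)}\rangle$ jumps by $\lambda$ at each switch, and has derivative $\langle\mathbf t',\hat x_K\rangle$ between switches. Its total increment is zero, so

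$$\mathbb E\sum_{\text{switches}}\lambda\le6\pi\,\mathbb E\max_j|\hat x_j|\le Cr.$$

Here we used $\mathbb E\max_j|g_j|\le\sqrt d+\ell$ and $\mathbb E\max_j|\Gamma_j|\le C\log n$.

Next, apply (6) with $\chi=|\hat q||u'|$. Since $|\hat q|\le|q|+\ell$, Lemma 1(3) with $\beta=|q|$ gives

$$\mathbb E\sum_{\text{switches}}\frac1\lambda\le\frac12\int_0^{2\pi}|u'|\,(|q|+\ell)\,\mathbb E\sum_jp_j(1-p_j)\,d\theta\le2\pi\ell.$$

By Cauchy–Schwarz, $(\mathbb EN)^2\le\mathbb E\sum\lambda\cdot\mathbb E\sum\lambda^{-1}\le Cr\ell$. ∎

### A.3 The probability of a rival

We prove the first bound of Proposition 1. It is trivial for $\epsilon>1/8$, so let $\epsilon\le1/8$.

We may also assume that $A$ is invertible. Indeed, the winner is almost surely unique, and a rival is defined by a strict inequality. Both persist under small changes of $A$, so Fatou's lemma extends the bound to singular matrices.

Put $q=A^\top x_0$. Perturbing the tokens by vectors $e_j$ changes $b_j-b_k$ by

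$$e_0^\top A(x_j-x_k)+q^\top(e_j-e_k)+e_0^\top A(e_j-e_k).$$

This also holds when $j$ or $k$ is 0. If $o$ is a top left singular vector of $A$, then $|q|\ge\|A\||\langle o,x_0\rangle|$. Thus $\mathbb P[|q|<\epsilon\|A\|]\le\epsilon$. Outside this event, the change is at most $\epsilon|A(x_j-x_k)|+4\epsilon|q|$ in absolute value.

Let $K$ be the winner among $1,\dots,m$. If every difference $b_K-b_k$ with $k\in\{0,\dots,m\}\setminus\{K\}$ keeps its strict sign under a perturbation, then the overall winner is unchanged. So on $F$, one of these signs can change.

The gradient of $b_K-b_k$ with respect to $x_0$ is

$$a_k=A(x_K-x_k)\quad(k\ge1),\qquad a_0=A(x_K-x_0)-q.$$

Hence on $F\cap\{|q|\ge\epsilon\|A\|\}$, some $k\neq K$ satisfies $|b_K-b_k|\le\epsilon|a_k|+5\epsilon|q|$. One of the following events then occurs:

- $F_1$: $|b_K-b_k|\le10\epsilon|q|$ for some $k\in\{0,\dots,m\}\setminus\{K\}$.
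- $F_2$: $b_K-b_k\le2\epsilon|a_k|$ for some $k\in\{1,\dots,m\}\setminus\{K\}$.
- $F_3$: $|b_K-b_0|\le2\epsilon|a_0|$.

**The event $F_1$.** Condition on $x_0$ and $\Gamma$. The variables $b_j/|q|$ with $j\ge1$ are independent Gaussians of variance 1, and $b_0$ is constant. Parts 1 and 2 of Lemma 1 give $\mathbb P[F_1]\le30\epsilon\ell$.

**Rotating the query.** Let $g'$ be a new independent standard Gaussian vector, and set

$$x_0(\theta)=s_0+g_0\cos\theta+g'\sin\theta.$$

This process is stationary in $\theta$ and independent of the other tokens and of $\Gamma$. Since $d\ge2$, the vectors $A^\top g_0$ and $A^\top g'$ are almost surely linearly independent. Apply Lemma 2 to $q(\theta)=A^\top x_0(\theta)$, conditionally on $(g_0,g')$. This gives $\mathbb EN\le C\sqrt{r\ell}$. By stationarity,

$$\mathbb P[\text{there is a switch in }[0,\epsilon]]\le\frac{\epsilon}{2\pi}\mathbb EN.\tag{7}$$

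**The event $F_2$.** Let $\Omega$ be the event that

$$|\langle A(x_j-x_k),g_0\rangle|\le|A(x_j-x_k)|/\epsilon\qquad\text{for all }1\le j,k\le m.$$

These directions are independent of $g_0$. Markov's inequality for the maximum of at most $n^2$ standard Gaussians gives $\mathbb P[\Omega^c]\le2\epsilon\ell$.

On $F_2\cap\Omega$, take the smallest index $k$ witnessing $F_2$. Neither $k$ nor $K$ depends on $g'$, and $a_k\ne0$ almost surely. At $\theta=\epsilon$, the difference of their scores is

$$b_K-b_k-(1-\cos\epsilon)\langle a_k,g_0\rangle+\sin\epsilon\,\langle a_k,g'\rangle\le\tfrac52\epsilon|a_k|+\sin\epsilon\,\langle a_k,g'\rangle.$$

Since $\sin\epsilon\ge5\epsilon/6$, this is negative whenever $\langle a_k,g'\rangle<-3|a_k|$. That event has a fixed positive conditional probability, and it forces a switch in $[0,\epsilon]$. By (7),

$$\mathbb P[F_2]\le2\epsilon\ell+C\epsilon\,\mathbb EN.$$

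**The event $F_3$.** Along the rotation, put $Q(\theta)=\max_{j\ge1}b_j(\theta)-b_0(\theta)$. Almost surely $Q'(0)=\langle a_0,g'\rangle$. Conditionally on everything except $g'$, we have $|Q'(0)|\ge|a_0|$ with probability at least $0.3$. Stationarity gives

$$0.3\,\mathbb P[F_3]\le\frac1{2\pi}\,\mathbb E\operatorname{Leb}\{\theta:|Q(\theta)|\le2\epsilon|Q'(\theta)|\}.$$

The switches divide the circle into at most $N+1$ arcs. On each arc, $Q$ is a trigonometric polynomial of degree at most 2, and it is almost surely nonzero because $\Gamma_0$ has a density. It is therefore a constant multiple of $e^{-2\mathrm i\theta}\prod_l(e^{\mathrm i\theta}-\omega_l)$, with at most four roots $\omega_l\in\mathbb C$. Away from its zeros,

$$|Q'/Q|\le2+\sum_l|e^{\mathrm i\theta}-\omega_l|^{-1}.$$

As $\epsilon\le1/8$, the inequality $|Q|\le2\epsilon|Q'|$ forces $|e^{\mathrm i\theta}-\omega_l|\le16\epsilon$ for some $l$. Each arc thus contributes measure at most $C\epsilon$, and

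$$\mathbb P[F_3]\le C\epsilon(1+\mathbb EN).$$

Adding the estimates and using $r\ge\ell\ge1$ proves $\mathbb P[F]\le C\epsilon\sqrt{r\ell}$.

### A.4 The distance to a rival

We have $D\le(r+2\max_j|g_j|)1_F$. It remains to control the size of the noise on $F$.

The event $F$ depends only on $(X,\Gamma)$. For $\eta\in\mathbb R^d$, weighting the law by $e^{\langle\eta,g_j\rangle-|\eta|^2/2}$ replaces $s_j$ by $s_j+\eta$. The bound just proved holds for every signal, so

$$\mathbb E\big[e^{\langle\eta,g_j\rangle-|\eta|^2/2}1_F\big]\le C\epsilon\sqrt{(r+|\eta|)\ell}.$$

Average over $\eta\sim N(0,I_d)$. Since $\mathbb E|\eta|\le r$, we get

$$2^{-d/2}\,\mathbb E\big[e^{|g_j|^2/4}1_F\big]\le C\epsilon\sqrt{r\ell}.$$

For $t\ge2r\ge2$ we have $t-2r\le t^2/4-r^2$. Hence

$$\max_j|g_j|\le2r+\sum_je^{|g_j|^2/4-r^2}.$$

Finally, $n2^{d/2}e^{-r^2}\le1$, because $r^2\ge d+2\log n$. It follows that $\mathbb E[\max_j|g_j|\,1_F]\le C\epsilon r\sqrt{r\ell}$. This completes the proof of Proposition 1. ∎

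## B Proof of Theorem 2

A rivalry involves only three tokens, so it remains visible in a random subset with a probability that does not depend on $n$. The tokens outside the subset randomize the statistics, as the next lemma shows.

**Lemma 3.** *Let $n\ge24$ and $x\sim N(s,I_n)$ with $\sum_js_j=0$. Put $L=n+|s|^2$ and $T=(\sum_jx_j,\sum_jx_j^2)$. Suppose that $I\subset\{1,\dots,n\}$ satisfies*

$$|I|\le n/4,\qquad\sum_{j\in I}(1+s_j^2)\le L/4.\tag{8}$$

*Then the joint density of $(x_I,T)$ is at most $C\,\varpi(t)\,\varphi_t(x_I)$. Here $\varpi$ is a probability density on $\mathbb R^2$. Under the density $\varphi_t$, the coordinates are independent with laws $N(\beta_t(s_j+\delta_t),\beta_t)$, for some $\delta_t\in\mathbb R$ and $\beta_t\in[1/2,2]$.*

*Proof.* Let $\eta=(\pm n^{-1/2},\pm L^{-1/2})$ and $\beta=(1-2\eta_2)^{-1}\in[1/2,2]$. Tilting the law of $x$ by $e^{\langle\eta,T\rangle}$ makes its coordinates independent with laws $N(\beta(s_j+\eta_1),\beta)$. The normalizing constant satisfies

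$$\mathbb Ee^{\langle\eta,T-\mathbb ET\rangle}=\prod_je^{-\eta_2}\beta^{1/2}e^{\beta(\eta_1+2\eta_2s_j)^2/2}\le e^{Cn\eta_2^2+5}\le C.\tag{9}$$

Let $U$ be the complement of $I$, and let $T_U$ be the same two sums taken over $U$. We claim that the tilted density of $T_U$ is at most $C/\sqrt{nL}$.

A change of variables with Jacobian 1 takes $T_U$ to the independent pair

$$\sum_{j\in U}x_j,\qquad\sum_{j\in U}(x_j-\bar x_U)^2.$$

The first variable is Gaussian, with density at most $C/\sqrt n$. The second is $\beta$ times a noncentral chi-square variable with $\nu=|U|-1\ge17$ degrees of freedom and noncentrality $\lambda=\beta\sum_U(s_j-\bar s_U)^2$.

By (8), Cauchy–Schwarz and $\sum_Us_j=-\sum_Is_j$,

$$|U|+\sum_U(s_j-\bar s_U)^2\ge L-2\sum_I(1+s_j^2)\ge L/2.$$

Therefore $\nu-6+2\lambda\ge L/2-7\ge L/5$. The characteristic function of the chi-square variable has modulus

$$(1+4y^2)^{-\nu/4}\exp\Big(-\frac{2\lambda y^2}{1+4y^2}\Big)\le(1+4y^2)^{-3/2}\exp\Big(-\frac{(\nu-6+2\lambda)y^2}{1+4y^2}\Big),$$

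where we used $\log(1+t)\ge t/(1+t)$. The substitution $z=y/\sqrt{1+4y^2}$ bounds its integral by $\int_{\mathbb R}e^{-Lz^2/5}dz\le C/\sqrt L$. Fourier inversion proves the claim.

Under the tilted law, $x_I$ and $T_U$ are independent. So the tilted joint density of $(x_I,T)$ is at most $C/\sqrt{nL}$ times the tilted density of $x_I$. Undo the tilt using (9), and choose the signs of $\eta$ to match those of $t-\mathbb ET$. The original joint density is at most

$$\frac C{\sqrt{nL}}\exp\Big(-\frac{|t_1-\mathbb ET_1|}{\sqrt n}-\frac{|t_2-\mathbb ET_2|}{\sqrt L}\Big)\varphi_t(x_I).$$

The factor in front of $\varphi_t$ has integral $4C$. ∎

*Proof of Theorem 2.*

*Step 1: freezing the statistics at $X$.* Let $\|\tilde X-X\|_F\le\epsilon$. For one channel, let $u$ and $\tilde u$ be the centered columns of $X$ and $\tilde X$. Define the corresponding column of a series $X'$ as

$$\mu_c(X)\mathbf 1+|u|\,\tilde u/|\tilde u|.$$

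Normalizing $X'$ with the statistics of $X$ gives the same result as normalizing $\tilde X$ with its own statistics. Also,

$$\Big|\,|u|\frac{\tilde u}{|\tilde u|}-u\Big|\le\big||u|-|\tilde u|\big|+|\tilde u-u|\le2|\tilde u-u|.$$

Centering is a contraction, so $\|X'-X\|_F\le2\epsilon$. For global scaling, apply the same argument to the whole matrix viewed as one vector.

Thus the output change is bounded by the right side of (3), with budget $2\epsilon$ and the statistics of $X$. Condition on a balanced $S$, which implies $n\ge24$, and put $r=\operatorname{diam}S+\sqrt d+\ell$. Fix $i$ and $h$, and write $D=D_{i,h}$. We will show that

$$\mathbb ED\le C^d\epsilon\,r\sqrt{r\ell}.\tag{10}$$

*Step 2: passing to a subset.* For $I\ni i$, let $D_I$ be defined as $D$ is, using only the tokens in $I$ but keeping the statistics of the full series. If $I$ contains the winner $J$ and a farthest rival $k$, then $J$ still wins and $k$ is still a rival. In that case $D_I\ge D$.

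Call $I$ *light* if it satisfies (8) for every centered channel of $S$. Equivalently, $I$ has mass at most $1/4$ under each of $d+1$ probability vectors, one of which is uniform. All entries of these vectors are at most $1/24$, because $S$ is balanced.

Draw $I$ independently of $(X,\Gamma)$ by including $i$, and including each other index independently with probability $\delta=1/(16(d+1))$. For given $J$ and $k$, both belong to $I$ with probability at least $\delta^2$.

The indices $i,J,k$ contribute mass at most $1/8$ under each vector. By Markov's inequality and a union bound, the other included indices contribute more than $1/8$ under some vector with probability at most $8\delta(d+1)=1/2$. Hence

$$D\le2\delta^{-2}\,\mathbb E_I\big[1_{I\text{ light}}D_I\big].\tag{11}$$

*Step 3: decoupling.* Fix a light set $I$. Given $S$, the channels are independent. Apply Lemma 3 to each channel after subtracting $\bar s_c$. The resulting values $t=(t^{(1)},\dots,t^{(d)})$ determine the per-channel and the global statistics. Therefore

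$$\mathbb ED_I\le C^d\sup_t\mathbb E_t\,D_I(X_I;t),$$

where we set $D_I(\cdot\,;t)=0$ if $t$ does not correspond to positive scales.

Under $\mathbb E_t$ the statistics are fixed. The tokens are independent Gaussians with covariance $\Sigma=\operatorname{diag}(\beta_c)$, where $\beta_c\in[1/2,2]$. Their means are $\Sigma s_j$ plus a common vector. Whitening by $\Sigma^{-1/2}$ changes distances and budgets by a factor of at most $\sqrt2$, and the whitened means have diameter at most $\sqrt2\operatorname{diam}S$.

Proposition 1 holds for every matrix, so $\mathbb E_tD_I\le C\epsilon r\sqrt{r\ell}$. Together with (11), this proves (10) after enlarging $C$.

Finally, restrict to the event that $S$ is balanced and $v_{\min}(X)\ge v_0$. On this event, combine (3), (4), (10) and Markov's inequality. Adding the probability of the complementary event proves the theorem. ∎

## C Proof of Theorem 3

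**The data and the model.** Choose orthonormal vectors $o_1,o_2,o_3$ orthogonal to $\mathbf 1$. Let $\Pi$ be the orthogonal projection onto the span of $o_1$ and $o_2$. Put $R=\rho/4$ and

$$s_j=R(\cos\phi_j\,o_1+\sin\phi_j\,o_2+\varsigma_jo_3)\quad(j<n),\qquad s_n=R\varsigma_no_3.$$

The angles $\phi_j$ and the signs $\varsigma_j$ are independent and uniform. We have $\operatorname{diam}S\le\rho/\sqrt2$. For large $C_0$, the $L^2$ norm of $\operatorname{diam}G$ is at most $\rho/4$. So $X=S+G$ is $(1,\rho)$-noisy.

For even $d$, take $o_1,o_2,o_3$ proportional to $(\cos(2\pi c/d))_c$, $(\sin(2\pi c/d))_c$ and $((-1)^c)_c$. The channels then have mean zero and equal variances.

Take $\mu=0$, $v_c=v$, $A_1=\beta\Pi$ and $V_1=o_3o_3^\top$, with $\beta>0$ to be chosen. Since $W_{FFN}=0$ and $o_3\perp\mathbf 1$,

$$|f(\tilde X)-f(X)|\ge|\langle o_3,\tilde y_n-y_n\rangle|.\tag{12}$$

Condition on $\Pi x_n$, and assume $0<|\Pi x_n|\le1$. This event has probability $1-e^{-1/2}>1/3$. Rotating $\Pi x_n$ within its plane by an angle $\theta\ge0$ moves the last token by at most $\theta$.

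Let $u_\theta$ be the rotated unit direction. Up to a common positive factor, the scores of the last query are $\langle u_\theta,x_j\rangle$ for $j<n$, and $|\Pi x_n|\le1$ for $j=n$. Let $J(\theta)$ be the index of the largest score, which is almost surely unique for each $\theta$. Put

$$\Psi(\theta)=\max_{j<n}\langle u_\theta,x_j\rangle.$$

Both $J$ and $\Psi$ are stationary in $\theta$.

**Concentration of the maximum.** Let $\bar\Phi$ be the standard Gaussian tail function. Put

$$b=\tfrac12\sqrt{\log n},\qquad \bar F(t)=\mathbb E\,\bar\Phi(t-R\cos\phi_1),$$

and define $t_0$ by $(n-1)\bar F(t_0)=3$.

We have $R\cos\phi_1\ge R-1$ with probability at least $1/(\pi\sqrt R)$. Since $R\le n$,

$$(n-1)\bar F(R+b)\ge\frac{n-1}{\pi\sqrt n}\,\bar\Phi(b+1)=n^{3/8-o(1)}.$$

So $t_0\ge R+b>1$ for $n\ge n_0$. The inequality $\bar\Phi(x+y)\le e^{-xy}\bar\Phi(x)$, valid for $x,y\ge0$, now gives $\bar F(t_0+4/b)\le e^{-4}\bar F(t_0)$. Consequently, for every $\theta$,

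$$\mathbb P[\Psi(\theta)<t_0]\le e^{-3},\qquad\mathbb P[\Psi(\theta)>t_0+4/b]\le3e^{-4}.\tag{13}$$

**Frequent changes of winner.** Set $\alpha=3/\sqrt{bR}$. Then $\epsilon\le\alpha\le1$ for $n\ge n_0$. Let $k=\lceil2\alpha/\epsilon\rceil\le3\alpha/\epsilon$ and $\omega=k\epsilon/2$, so that $\omega\in[\alpha,3\alpha/2]$. By (13), with probability at least $3/4$,

$$\Psi(0)\ge t_0,\qquad\Psi(2\omega)\ge t_0,\qquad\Psi(\omega)\le t_0+4/b.$$

On this event neither $J(0)$ nor $J(2\omega)$ equals $n$. If they were equal to each other, the identity $u_0+u_{2\omega}=2\cos\omega\,u_\omega$ would give

$$\Psi(\omega)\ge\frac{t_0}{\cos\omega}\ge t_0+\frac{R\alpha^2}2=t_0+\frac9{2b},$$

which is a contradiction. Thus $\mathbb P[J(0)\ne J(k\epsilon)]\ge3/4$. A union bound over the $k$ steps and stationarity yield

$$\mathbb P[J(0)\ne J(\epsilon)]\ge\frac3{4k}\ge\frac\epsilon{4\alpha}.$$

**The change in the output.** The values $\langle o_3,x_j\rangle$ are independent copies of $R\varsigma+\zeta$, where $\zeta$ is a standard Gaussian. They are independent of $J(0)$ and $J(\epsilon)$. Two of them differ by at least $2R$ with probability at least $1/4$: it suffices that their signs differ and that the noise difference points the same way.

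Let $\tilde X$ be obtained by the rotation through the angle $\epsilon$. This leaves all the values unchanged. As $\beta\to\infty$, the right side of (12) converges almost surely to

$$|\langle o_3,x_{J(\epsilon)}-x_{J(0)}\rangle|/v.$$

Since $2R/v>\sigma=R/v$, Fatou's lemma gives

$$\liminf_{\beta\to\infty}\mathcal E_\epsilon[f]\ge\frac13\cdot\frac14\cdot\frac\epsilon{4\alpha}=\frac{\epsilon\,\rho^{1/2}(\log n)^{1/4}}{144\sqrt8}.$$

Some finite $\beta$ achieves at least half of this bound. Substituting $\sigma v=\rho/4$ completes the proof. ∎
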